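Claude

*Autonomous unpublished manuscript*

90C29, 49J53, 54C65

# CONTINUOUS SELECTIONS OF THE STRICTLY EFFICIENT SUBDIFFERENTIAL

Let $\Phi$ be a cone-convex map from an open convex subset of $\mathbb R^n$ into $\mathbb R^m$. Its strictly efficient subgradients can be chosen continuously, with a locally fixed neighbourhood in the definition of strict efficiency, if and only if the jumps of its directional derivative are dominated by $m-1$ continuously varying linear forms. The criterion extends to set-valued maps $\Phi+M$, with $M$ a fixed cone-convex set, and gives a Moreau–Rockafellar theorem for such selections. Local selections need not give a global one, and every vector bundle over a closed manifold occurs in the obstruction.

## 1. INTRODUCTION

Several subdifferentials are used in vector and set-valued optimisation. Zowe [15] and Luc, Tan and Tinh [10] studied strong subgradients. Chen and Jahn [2] and Hernández and Rodríguez-Marín [6] gave existence theorems for weak subgradients, Taa [14] proved a sum rule for them, and El Maghri and Laghdir [4] developed a calculus for weak and proper subgradients. Li and Xu [9] introduced the strict subdifferential and proved an existence theorem, a scalarisation theorem and a sum rule. These results on weak and strict subgradients concern one point at a time.

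The existence theorem of [9] assumes that the map is *connected*, that is, has a continuous selection near the given point. We ask when the strict subdifferential has a continuous selection itself. For a real convex function this happens exactly when the function is differentiable [12, Proposition 2.8]. We have not found the question treated for several objectives, where the answer is different.

We work in finite dimensions, with maps $F=\Phi+M$, where $\Phi$ is single-valued and cone-convex and $M$ is a fixed cone-convex set. Theorem 3.1 characterises the existence of a locally uniform continuous selection by an integer $\kappa$ attached to the kinks of $\Phi$. For $M=\{0\}$ the condition is $\kappa\leqslant m-1$, whatever the ordering cone. Theorem 3.2 removes the uniformity requirement when $\Phi$ is convex for a strictly smaller cone, and an example shows that it cannot always be removed. Theorem 3.3 is a continuous version of the sum rule of [9]. Finally, when the kinks form a vector bundle over a closed set, we identify $\kappa$ with the least number of sections generating that bundle. For example, let $e$ be an interior point of the cone. On the nonscalar symmetric $3\times3$ matrices, the map $A\mapsto\lambda_{\max}(A)e$ has local continuous selections as soon as $m\geqslant3$, but has a global one only when $m\geqslant5$.

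The proofs use a form of Cellina's approximation theorem [1] and a regularised form of Kato's transport of projections [7, II.4.2]. A related selection problem with varying rank, for continuous solutions of linear equations, was solved by Fefferman and Kollár [5] by other methods. The problem of splitting a continuous selection of a sum has been studied for convex-valued maps by Repovš and Semenov [13]. Strict subdifferentials are generally not convex.

## 2. PRELIMINARIES AND DEFINITIONS

Let $X=\mathbb R^n$ and $Y=\mathbb R^m$ carry Euclidean norms and be identified with their duals. Operators carry the operator norm, and $\mathbb B$ denotes the closed unit ball of the space at hand. Let $D\subset Y$ be a closed convex cone with a compact convex base $B$, so that $0\notin B$ and $D=\operatorname{cone}B$. Write $D^*$ for the dual cone, and put
$$B^{st}=\{f:\ \min_B f>0\},\qquad D^*_\gamma=\{f:\ \|f\|=1,\ f(d)\geqslant\gamma\|d\|\ \ \forall d\in D\}.$$
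Fix $\gamma_0>0$ with $D^*_{\gamma_0}\ne\emptyset$. Then
$$\gamma_0\|d\|\leqslant\|d+d'\|,\qquad\forall d,d'\in D.\tag{2.1}$$

DEFINITION 2.1: ([3, 9]) A point $\bar y\in Z\subset Y$ is *strictly efficient*, written $\bar y\in FE(Z,B)$, if for some neighbourhood $U$ of zero
$$\operatorname{cone}(Z-\bar y)\cap(U-B)=\emptyset.\tag{2.2}$$
For $F:C\to2^Y$ and $y\in F(x)$, the *strict subdifferential* $\partial_{FE}F(x,y)$ consists of the $T\in L(X,Y)$ for which
$$y-Tx\in FE\Big(\bigcup_{x'\in C}(F(x')-Tx'),B\Big).$$
If $\operatorname{int}D\ne\emptyset$, the *weak subdifferential* $\partial_wF(x,y)$ is defined in the same way, with (2.2) replaced by $(Z-\bar y)\cap(-\operatorname{int}D)=\emptyset$.

The next lemma is the argument of [9, Theorem 3.2], with the constant retained.

**LEMMA 2.1.** *Let $0\in Z$, let $Z+D$ be convex, and let $U=\{y:\|y\|<r\}$. Then $\operatorname{cone}Z$ misses $U-B$ if and only if some unit vector $f$ satisfies $f\geqslant r$ on $B$ and $f\geqslant0$ on $Z$.*

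PROOF: Such an $f$ is negative on $U-B$, which proves sufficiency. Conversely, suppose that $\lambda(z+d)=u-b$ with $\lambda\geqslant0$, $z\in Z$, $d\in D$, $u\in U$ and $b\in B$. Write $\lambda d=sb_1$ with $s\geqslant0$ and $b_1\in B$. Then
$$\frac{\lambda z}{1+s}=\frac u{1+s}-\frac{b+sb_1}{1+s}\in U-B.$$
So if $\operatorname{cone}Z$ misses $U-B$, so does the convex cone $\operatorname{cone}(Z+D)$. A unit functional separating these two sets has the required properties. ∎

From now on, $C\subset X$ is open and convex, $\Omega\subset C$ is nonempty and open, and
$$F(x)=\Phi(x)+M,\qquad x\in C.$$
Here $\Phi:C\to Y$ is $D$-convex, which means that $f\circ\Phi$ is convex for every $f\in D^*$. The set $M$ is such that $M+D$ is convex and $0\in FE(M,B)$. We abbreviate $\partial_{FE}F(x,\Phi(x))$ to $\partial_{FE}F(x)$, and likewise for $\partial_w$. Put
$$P=\{f\in B^{st}:f\geqslant0\text{ on }M\},\qquad Y_0=\operatorname{span}P,\qquad\nu=\dim Y_0,$$
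and let $\Pi$ be the orthogonal projection onto $Y_0$. By Lemma 2.1, the convex cone $P$ is nonempty. In the single-valued case $M=\{0\}$ we have $\nu=m$.

DEFINITION 2.2: A *continuous selection* of $\partial_{FE}F$ on $\Omega$ is a continuous map $T:\Omega\to L(X,Y)$ with $T(x)\in\partial_{FE}F(x)$ for all $x\in\Omega$. It is *locally uniform* if each point of $\Omega$ has a neighbourhood throughout which the same $U$ can be used in Definition 2.1.

REMARK 2.1. By Lemma 2.1, $T\in\partial_{FE}F(x)$ if and only if some $f\in P$ satisfies
$$f\big(\Phi(x')-\Phi(x)-T(x'-x)\big)\geqslant0,\qquad\forall x'\in C.\tag{2.3}$$
A selection is locally uniform if and only if, on each compact subset of $\Omega$, these functionals can be taken in $P\cap D^*_\gamma$ for one $\gamma>0$.

We also need the strong subdifferential
$$\partial\Phi(x)=\{A\in L(X,Y):\Phi(x')-\Phi(x)-A(x'-x)\in D\ \ \forall x'\in C\}.$$
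The following facts are standard (compare [10, 15]). Since $D^*$ contains a basis of $Y$, the map $\Phi$ is locally Lipschitz, has directional derivatives $\Phi'(x;h)$, and is differentiable on a dense set. On that set its derivative belongs to $\partial\Phi$. The map $\partial\Phi$ is locally bounded and has closed graph. Hence it is upper semicontinuous, with nonempty compact convex values.

Define the *jump* of the directional derivative by
$$J(x,h)=\Phi'(x;h)+\Phi'(x;-h),\qquad j(x,h)=\|J(x,h)\|.$$
For $A\in\partial\Phi(x)$, the vectors $\Phi'(x;h)-Ah$ and $\Phi'(x;-h)+Ah$ lie in $D$ and have sum $J(x,h)$. Thus $J(x,h)\in D$, and (2.1) gives
$$\|(A-A')h\|\leqslant\frac2{\gamma_0}\,j(x,h),\qquad\forall A,A'\in\partial\Phi(x).\tag{2.4}$$

For $f\in D^*_{\gamma_0}$, the function $f(J(x,\cdot))$ is a seminorm lying between $\gamma_0j(x,\cdot)$ and $j(x,\cdot)$. So the zeros of $j(x,\cdot)$ form a subspace. Let $V(x)$ be its orthogonal complement; this is the $\mathcal V$-space of $f\circ\Phi$ in the sense of [8]. The map $\Phi$ is differentiable at $x$ exactly when $V(x)=\{0\}$. Writing $\operatorname{pr}$ for orthogonal projection, we have
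$$j(x,h)\leqslant c(x)\|\operatorname{pr}_{V(x)}h\|\tag{2.5}$$
with $c$ locally bounded.

DEFINITION 2.3: The *kink number* $\kappa(\Phi,\Omega)$ is the least $k\geqslant0$ for which there is a continuous $W:\Omega\to L(X,\mathbb R^k)$ with
$$j(x,h)\leqslant\|W(x)h\|,\qquad\forall x\in\Omega,\ h\in X.\tag{2.6}$$

REMARK 2.2. A locally bounded factor on the right of (2.6) can be absorbed into $W$, since it has a continuous majorant. Therefore
$$\max_{x\in\Omega}\dim V(x)\leqslant\kappa(\Phi,\Omega)\leqslant n.$$
Moreover $\kappa(\Phi,\Omega)=\kappa(f\circ\Phi,\Omega)$ for every $f\in B^{st}$.

## 3. CONTINUOUS SELECTIONS OF THE STRICT SUBDIFFERENTIAL

We begin with a version of Cellina's theorem [1] in which consecutive approximations are close to a common value of the map.

**LEMMA 3.1.** *Let $\mathcal A$ be an upper semicontinuous map on $\Omega$ whose values are nonempty compact convex subsets of a finite-dimensional normed space. Let $\delta_0,\delta_1,\dots$ be positive. There are continuous maps $A_0,A_1,\dots$ on $\Omega$ and points $z_i(x)\in\Omega$ such that*
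$$\mathcal A(x)\cup\{A_i(x),A_{i+1}(x)\}\subset\mathcal A(z_i(x))+\delta_i\mathbb B,\qquad\forall x\in\Omega,\ i\geqslant0.$$
*When $x$ ranges over a compact subset of $\Omega$, all the $z_i(x)$ lie in one compact subset of $\Omega$.*

PROOF: Let $\rho(z)=\min\{1,\operatorname{dist}(z,X\setminus\Omega)\}$. For $z\in\Omega$ choose $0<r_i(z)\leqslant\rho(z)/4$ so that $\mathcal A(y)\subset\mathcal A(z)+\delta_i\mathbb B$ whenever $\|y-z\|<r_i(z)$. The functions
$$\ell_i(x)=\sup_{z\in\Omega}\big(r_i(z)-\|x-z\|\big),\qquad\lambda_i=\tfrac12\min\{\ell_0,\dots,\ell_i\}$$
are positive and continuous on $\Omega$.

For fixed $i$, the sets $O_y=\{x\in\Omega:\|x-y\|<\lambda_i(x)\}$, $y\in\Omega$, form an open cover of $\Omega$. Take a locally finite partition of unity $(\theta_\alpha)$ with $\operatorname{supp}\theta_\alpha\subset O_{y_\alpha}$. Choose $a_\alpha\in\mathcal A(y_\alpha)$ and put $A_i=\sum_\alpha\theta_\alpha a_\alpha$.

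Given $x$, choose $z=z_i(x)$ with $r_i(z)-\|x-z\|>\lambda_i(x)$. Since $\lambda_{i+1}\leqslant\lambda_i$, the point $x$ and all the points $y_\alpha$ used in $A_i(x)$ or $A_{i+1}(x)$ lie within $r_i(z)$ of $z$. The inclusion follows by convexity. Finally, $\|x-z\|\leqslant1/4$ and $\rho(z)\geqslant4\rho(x)/5$, which gives the last assertion. ∎

The next lemma is the main step. The approximations of Lemma 3.1 need not converge. We make them converge by multiplying them on the left by invertible matrices. The difficulty is to keep these matrices and their inverses bounded although the rank varies.

**LEMMA 3.2.** *Let $\mathcal W$ be an upper semicontinuous map on $\Omega$ with nonempty compact convex values in $L(X,\mathbb R^k)$. Suppose that on each compact subset of $\Omega$ there is a constant $c$ with*
$$\|W'h\|\leqslant c\|W''h\|,\qquad\forall W',W''\in\mathcal W(x),\ h\in X.$$
*Then there is a continuous $\widehat W:\Omega\to L(X,\mathbb R^k)$ such that, on each compact subset of $\Omega$ and for some $c'>0$,*
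$$\|W'h\|/c'\leqslant\|\widehat W(x)h\|\leqslant c'\|W'h\|,\qquad\forall W'\in\mathcal W(x),\ h\in X.$$

PROOF: We may assume $k\geqslant1$. Apply Lemma 3.1 with $\delta_i=\exp(-2i-2)$ to obtain maps $W_i$, and interpolate them affinely to obtain $W_t$ for $t\geqslant0$. Write $W=W_t(x)$ and $\varepsilon=\exp(-t)$. A dot denotes the derivative in $t$ on an interval $[i,i+1]$. Define the $k\times k$ matrices
$$N=\varepsilon^2(WW^{\top}+\varepsilon^2I)^{-1},\qquad H=\varepsilon^{-2}\dot WW^{\top}N,\qquad\Theta=H^{\top}N-H,$$
and solve the linear equation
$$\dot g=g\Theta,\qquad g_0=I.$$
The solution $g_t(x)$ is invertible and continuous in $(t,x)$. We show that $g_tW_t$ converges to the required map.

Let $x$ range over a compact set, and fix any $W_*\in\mathcal W(x)$. The constants implied by $\lesssim$ and $\asymp$ do not depend on $t$, $x$ or $W_*$. For $t\in[i,i+1]$, the matrices $W_*$, $W$, $W_i(x)$ and $W_{i+1}(x)$ all lie within $\varepsilon^2$ of $\mathcal W(z_i(x))$. Hence
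$$\|Wh\|+\varepsilon^2\|h\|\asymp\|W_*h\|+\varepsilon^2\|h\|,\qquad\|\dot Wh\|\lesssim\|Wh\|+\varepsilon^2\|h\|.\tag{3.1}$$

*Step 1: an integrable error.* Let $s_l^2$ and $\sigma_l^2$, $1\leqslant l\leqslant n$, be the ordered eigenvalues of $W^{\top}W$ and $W_*^{\top}W_*$, with $s_l,\sigma_l\geqslant0$. By (3.1) and the min-max principle, $s_l+\varepsilon^2\asymp\sigma_l+\varepsilon^2$. Put
$$\beta=\varepsilon+\sum_{l=1}^n\frac{\varepsilon\sigma_l}{\sigma_l^2+\varepsilon^2}.$$
Since $dt=-d\varepsilon/\varepsilon$, we have
$$\beta\leqslant1+\frac n2,\qquad\int_0^\infty\beta\,dt\leqslant1+\frac{n\pi}2.\tag{3.2}$$
Also $\varepsilon s_l/(s_l^2+\varepsilon^2)\lesssim\beta$, and so
$$\|N(I-N)\|=\max_l\Big(\frac{\varepsilon s_l}{s_l^2+\varepsilon^2}\Big)^2\lesssim\beta.\tag{3.3}$$

We have $WW^{\top}N=\varepsilon^2(I-N)$ and $\|W^{\top}N\|\leqslant\varepsilon/2$. Thus (3.1) gives $\|Hy\|\lesssim\|(I-N)y\|+\varepsilon\|y\|$, and consequently
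$$\|H\|\lesssim1,\qquad\|HN\|\lesssim\beta.\tag{3.4}$$
Put $E=\Theta W+\dot W$. Then
$$E=H^{\top}NW+\varepsilon^2\dot W(W^{\top}W+\varepsilon^2I)^{-1},$$
so (3.1) and (3.4) give
$$\|E\|\lesssim\varepsilon.\tag{3.5}$$

*Step 2: $g$ and $g^{-1}$ are bounded.* Put
$$Q=(W_*^{\top}W_*+\varepsilon^2I)^{-1},\qquad K=WQW^{\top}+N.$$
By (3.1), $Q\asymp(W^{\top}W+\varepsilon^2I)^{-1}$ as quadratic forms. Hence $WQW^{\top}\asymp I-N$, and $K\asymp I$. Also
$$\|WQ\|\lesssim\|W_*Q\|+\varepsilon^2\|Q\|\leqslant\beta/\varepsilon.\tag{3.6}$$
Differentiation gives
$$\dot Q=2\varepsilon^2Q^2,\qquad\dot N=-NH-H^{\top}N-2N(I-N).$$
Therefore
$$\begin{aligned}\Theta K+K\Theta^{\top}+\dot K={}&EQW^{\top}+WQE^{\top}+2\varepsilon^2WQ^2W^{\top}-HN-NH^{\top}\\&-H^{\top}N(I-N)-N(I-N)H-2N(I-N).\end{aligned}$$
By (3.2)–(3.6), every term on the right has norm $\lesssim\beta$.

For $y\in\mathbb R^k$ let $\psi(t)=\langle Kg^{\top}y,g^{\top}y\rangle$. Then $\psi\asymp\|g^{\top}y\|^2$, and the last identity shows that $|\dot\psi|\lesssim\beta\psi$. Gronwall's inequality and (3.2) give $\psi(t)\asymp\psi(0)\asymp\|y\|^2$. Hence $\|g\|\lesssim1$ and $\|g^{-1}\|\lesssim1$.

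*Step 3: convergence.* The derivative of $gW$ is $gE$, which has norm $\lesssim\exp(-t)$. So $g_tW_t$ converges uniformly on compact sets to a continuous map $\widehat W$. Letting $t\to\infty$ in (3.1) and using Step 2, we obtain $\|\widehat W(x)h\|\asymp\|W_*h\|$. ∎

**LEMMA 3.3.** *Let $T$ be a locally uniform continuous selection of $\partial_{FE}F$ on $\Omega$. There is a continuous $W:\Omega\to L(X,\mathbb R^{\nu-1})$ such that*
$$j(x,h)+\|\Pi(T(x)-A)h\|\leqslant\|W(x)h\|,\qquad\forall x\in\Omega,\ A\in\partial\Phi(x),\ h\in X.$$

PROOF: Fix a unit vector $e\in D$. Every $f\in P$ is positive at $e$, so $\Pi e\ne0$ and $Y_0\cap e^\perp$ has dimension $\nu-1$. Let $\Pi_1$ be the orthogonal projection onto this subspace.

Let $x$ range over a compact subset of $\Omega$, and take $\gamma$ as in Remark 2.1 for a compact neighbourhood of this subset. Fix $h\in X$ and $A\in\partial\Phi(x)$, and put $L=A-T(x)$. For small $t>0$, apply (2.3) at the point $x+th$ with $x'=x$. This gives $f_t\in Y_0\cap D^*_\gamma$ with
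$$f_t\big(\Phi(x+th)-\Phi(x)-tT(x+th)h\big)\leqslant0.$$
Divide by $t$ and let $t\to0$ along a suitable sequence. Since $T$ is continuous, we obtain $f_+\in Y_0\cap D^*_\gamma$ with $f_+(\Phi'(x;h)-T(x)h)\leqslant0$. The same argument with $-h$ gives a functional $f_-$. The vectors $d_\pm=\Phi'(x;\pm h)\mp Ah$ lie in $D$, so
$$\gamma\|d_+\|\leqslant-f_+(Lh),\qquad\gamma\|d_-\|\leqslant f_-(Lh).\tag{3.7}$$
In particular, $j(x,h)=\|d_++d_-\|\leqslant(2/\gamma)\|\Pi Lh\|$.

Write $\Pi Lh=\Pi_1Lh+s\Pi e$, and note that $f_\pm(\Pi e)=f_\pm(e)\geqslant\gamma$. By (3.7), $f_+(Lh)\leqslant0\leqslant f_-(Lh)$. Using the first inequality if $s\geqslant0$, and the second if $s\leqslant0$, we get $\gamma|s|\leqslant\|\Pi_1Lh\|$. Hence
$$j(x,h)+\|\Pi Lh\|\leqslant(1+2/\gamma)(1+1/\gamma)\|\Pi_1Lh\|.\tag{3.8}$$

Now let $\mathcal W(x)=\Pi_1(\partial\Phi(x)-T(x))$. This map is upper semicontinuous with nonempty compact convex values. By (2.4) and (3.8), it satisfies the hypothesis of Lemma 3.2. Multiplying the resulting $\widehat W$ by a sufficiently large continuous function gives $W$. ∎

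For the converse, we first find a continuous field that is close to the strong subgradients, with the error measured by $W$.

**LEMMA 3.4.** *Let $W$ be continuous and satisfy (2.6). There are a continuous $S:\Omega\to L(X,Y)$ and a constant $c$ such that*
$$\|(S(x)-A)h\|\leqslant c\|W(x)h\|,\qquad\forall x\in\Omega,\ A\in\partial\Phi(x),\ h\in X.$$

PROOF: Apply Lemma 3.1 to $\partial\Phi(x)\times\{W(x)\}$, with the maximum norm on pairs and $\delta_i=2^{-i}$. Let $A_i$ be the first components of the approximations. Fix $x$ and $A\in\partial\Phi(x)$, and omit the argument $x$.

For $z=z_i(x)$, both $A$ and $A_i$ lie within $\delta_i$ of $\partial\Phi(z)$, and $\|W-W(z)\|\leqslant\delta_i$. By (2.4) and (2.6) at $z$,
$$\|(A_i-A)h\|\leqslant c_1\big(\|Wh\|+\delta_i\|h\|\big),\qquad c_1=2+2/\gamma_0.\tag{3.9}$$
Define
$$R_i=\delta_i^2(W^{\top}W+\delta_i^2I)^{-1},\qquad S=A_0+\sum_{i\geqslant0}(A_{i+1}-A_i)R_i.$$
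Since $\|R_i\|\leqslant1$ and $\|WR_i\|\leqslant\delta_i/2$, the $i$th summand has norm at most $3c_1\delta_i$. So $S$ is continuous.

Let $u$ be a unit eigenvector of $W^{\top}W$ with eigenvalue $\sigma^2$, where $\sigma\geqslant0$. Put
$$a_i=(A_i-A)u,\qquad\rho_i=\frac{\delta_i^2}{\sigma^2+\delta_i^2},\qquad\rho_{-1}=1,\qquad w_i=\rho_{i-1}-\rho_i.$$
By (3.9), $\|a_i\|\leqslant c_1(\sigma+\delta_i)$, so $\rho_ia_{i+1}\to0$ whether or not $\sigma=0$. Summation by parts gives $(S-A)u=\sum_{i\geqslant0}w_ia_i$. Here $\sum w_i\leqslant1$ and $0\leqslant w_i\leqslant\min\{1,\sigma^2/\delta_i^2\}$. Therefore
$$\|(S-A)u\|\leqslant c_1\Big(\sigma+\sum_{\delta_i\leqslant\sigma}\delta_i+\sum_{\delta_i>\sigma}\frac{\sigma^2}{\delta_i}\Big)\leqslant5c_1\sigma.$$
Expanding $h$ in an orthonormal eigenbasis gives the result with $c=5c_1\sqrt n$. ∎

Fix a unit vector $f_0$ in the interior of $P$ relative to $Y_0$, and a linear isometry $\iota$ of $\mathbb R^{\nu-1}$ onto $Y_0\cap f_0^\perp$.

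**LEMMA 3.5.** *Let $S:\Omega\to L(X,Y)$ and $W:\Omega\to L(X,\mathbb R^{\nu-1})$ be continuous. Suppose that, for some constant $c$,*
$$\|\Pi(S(x)-A)h\|\leqslant c\|W(x)h\|,\qquad\forall x\in\Omega,\ A\in\partial\Phi(x),\ h\in X.$$
*If $R\in\mathbb R$ and $|R|$ is large, then $T=S+R\iota W$ is a continuous selection of $\partial_{FE}F$, and one neighbourhood $U$ serves throughout $\Omega$.*

PROOF: Fix $x$ and $A\in\partial\Phi(x)$. By hypothesis, $\Pi(S(x)-A)=EW(x)$ for some linear $E:\mathbb R^{\nu-1}\to Y_0$ with $\|E\|\leqslant c$. Choose a unit vector $f\in Y_0$ orthogonal to the range of $E+R\iota$, with $\langle f,f_0\rangle\geqslant0$.

The component of $f$ orthogonal to $f_0$ has norm $\|\iota^{\top}f\|=\|E^{\top}f\|/|R|\leqslant c/|R|$. Hence $\|f-f_0\|\leqslant\sqrt2\,c/|R|$. For large $|R|$ it follows that $f\in P\cap D^*_\gamma$, where both $\gamma>0$ and the lower bound on $|R|$ are independent of $x$. Finally,
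$$f\circ(T(x)-A)=f\circ(E+R\iota)W(x)=0,$$
so (2.3) follows from $A\in\partial\Phi(x)$. ∎

**THEOREM 3.1.** *Let $F=\Phi+M$ be as in Section 2. Then $\partial_{FE}F$ has a locally uniform continuous selection on $\Omega$ if and only if*
$$\kappa(\Phi,\Omega)\leqslant\nu-1.\tag{3.10}$$
*In that case there is a continuous selection for which one neighbourhood $U$ serves throughout $\Omega$.*

PROOF: Necessity follows from Lemma 3.3. If (3.10) holds, add zero rows to obtain a $W$ with $\nu-1$ rows satisfying (2.6). Then apply Lemmas 3.4 and 3.5. ∎

REMARK 3.1. For $\nu=1$, condition (3.10) says that $\Phi$ is differentiable on $\Omega$, so the scalar theorem is recovered. For $\nu>n$ it always holds. In general it depends only on $\nu$ and on any one of the real convex functions $f\circ\Phi$, $f\in B^{st}$.

We next consider selections that are not assumed to be locally uniform.

**THEOREM 3.2.** *Let $F=\Phi+M$ be as in Section 2.*

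(a) *Suppose that $\Phi$ is $D_0$-convex for a closed convex cone $D_0\ne\{0\}$ with $D_0\setminus\{0\}\subset\operatorname{int}D$. Then the following are equivalent: $\partial_{FE}F$ has a continuous selection on $\Omega$; $\partial_wF$ has a continuous selection on $\Omega$; (3.10) holds.*

(b) *Without this hypothesis, if $\partial_{FE}F$ has a continuous selection on $\Omega$, then $\kappa(\Phi,\Omega')\leqslant\nu-1$ for some dense open $\Omega'\subset\Omega$.*

PROOF: (a) Strict subgradients are weak subgradients. By Theorem 3.1, it is therefore enough to deduce (3.10) from a continuous selection $T$ of $\partial_wF$. By separation, each $T(x)$ satisfies (2.3) for some $f$ in
$$P_0=\{f\in D^*\setminus\{0\}:f\geqslant0\text{ on }M\}.$$
Since $P\subset P_0$ and $P+P_0\subset P$, the span of $P_0$ is $Y_0$. By compactness, all unit vectors of $D^*$ belong to $(D_0)^*_\gamma$ for one $\gamma>0$.

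Now order $Y$ by $D_0$, with any compact base, and replace $M$ by $M+D$. For these data the cone $P$ becomes $P_0$, and $T$ is a locally uniform selection of the strict subdifferential. Neither $\nu$ nor $\kappa$ has changed, so Theorem 3.1 gives (3.10).

(b) Let $T$ be the selection. For $p=1,2,\dots$, let $\Omega_p$ be the set of $x$ at which $T(x)$ is a strict subgradient with $U=\{y:\|y\|<1/p\}$. By Lemma 2.1 and compactness of the unit sphere, $\Omega_p$ is closed in $\Omega$. These sets cover $\Omega$, so the union $\Omega'$ of their interiors is dense by Baire's theorem. On $\Omega'$ the selection is locally uniform, and Theorem 3.1 applies. ∎

REMARK 3.2. The hypothesis in (a) cannot simply be omitted. Let $n\geqslant2$, $D=\mathbb R^2_+$, $M=\{0\}$ and $\Phi(x)=(0,\|x\|)$. The continuous field $T(x)h=(\langle x,h\rangle,0)$ satisfies (2.3), with $f=(1,\|x\|)$ for $x\ne0$ and $f=(1,1)$ for $x=0$. Yet $\kappa(\Phi,X)=n$, because $V(0)=X$. We do not characterise such nonuniform selections in general.

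The sum rule [9, Theorem 3.3] splits a strict subgradient at a single point. For our maps, the splitting can be made continuously.

**THEOREM 3.3.** *Let $F_i=\Phi_i+M_i$, $i=1,2$, be as in Section 2, and let $0\in FE(M_1+M_2,B)$. Every locally uniform continuous selection $T$ of $\partial_{FE}(F_1+F_2)$ on $\Omega$ has the form $T_1+T_2$, where $T_i$ is a locally uniform continuous selection of $\partial_{FE}F_i$ on $\Omega$.*

PROOF: Use the notation above for $\Phi=\Phi_1+\Phi_2$ and $M=M_1+M_2$, and take $W$ from Lemma 3.3. By (2.1), the jump of $\Phi_1$ has norm at most $\gamma_0^{-1}\|W(x)h\|$. Lemma 3.4 therefore gives a continuous $S_1$ with
$$\|(S_1(x)-A_1)h\|\leqslant c\|W(x)h\|,\qquad\forall A_1\in\partial\Phi_1(x).$$
Put $S_2=T-S_1$. If $A_i\in\partial\Phi_i(x)$, then $A_1+A_2\in\partial\Phi(x)$. Hence
$$\|\Pi(S_2(x)-A_2)h\|\leqslant\|\Pi(T(x)-A_1-A_2)h\|+\|(S_1(x)-A_1)h\|\leqslant(1+c)\|W(x)h\|.$$
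By Lemma 3.5, for large $R$ the fields
$$T_1=S_1+R\iota W,\qquad T_2=S_2-R\iota W$$
are locally uniform continuous selections for $\Phi_1+M$ and $\Phi_2+M$ respectively. Since $M_i\subset M$, they are also such selections for $F_1$ and $F_2$. Their sum is $T$. ∎

## 4. TOPOLOGICAL OBSTRUCTIONS

In this section we compute the kink number and compare local with global selections. Let $\Sigma$ be the set of points of $\Omega$ at which $\Phi$ is not differentiable.

ASSUMPTION (A). The set $\Sigma$ is nonempty and closed in $\Omega$. On $\Sigma$, the subspace $V(x)$ has constant dimension $r$ and depends continuously on $x$.

Under this assumption, $V$ is a vector bundle over $\Sigma$. For a real vector bundle $\xi$, let $\mu(\xi)$ be the least $k$ such that $\xi$ embeds in the trivial bundle of rank $k$. Equivalently, $\mu(\xi)$ is the least number of continuous sections spanning every fibre.

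**THEOREM 4.1.** *Under Assumption (A), $\kappa(\Phi,\Omega)=\mu(V)$. Locally uniform continuous selections of $\partial_{FE}F$ exist near every point of $\Omega$ if and only if $\nu>r$. One exists on all of $\Omega$ if and only if $\nu>\mu(V)$.*

PROOF: If $W$ satisfies (2.6), then $\ker W(x)\subset V(x)^\perp$. So $W$ embeds $V$ in a trivial bundle, and $\mu(V)\leqslant\kappa(\Phi,\Omega)$.

Conversely, let $E_x:V(x)\to\mathbb R^k$, $x\in\Sigma$, be a bundle embedding. The least singular value of $E_x$ is positive and continuous. By (2.5), there is a continuous $a:\Sigma\to(0,\infty)$ such that $W(x)=a(x)E_x\operatorname{pr}_{V(x)}$ satisfies (2.6) on $\Sigma$. Extend $W$ continuously to $\Omega$ by Tietze's theorem. Since $j=0$ off $\Sigma$, inequality (2.6) holds on $\Omega$.

The remaining assertions follow from Theorem 3.1, because $V$ is locally trivial. ∎

Convexity places no restriction on the bundle.

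**THEOREM 4.2.** *Let $\Sigma_0\subset\mathbb R^n$ be a compact smooth submanifold without boundary, and let $\xi$ be a smooth subbundle of positive rank of its normal bundle. There is a convex function $\phi:\mathbb R^n\to\mathbb R$, smooth off $\Sigma_0$, for which $\Sigma=\Sigma_0$ and $V=\xi$. Up to isomorphism, every real vector bundle of positive rank over a closed smooth manifold arises in this way for some $n$.*

PROOF: Let $p$ be the nearest-point projection on a tubular neighbourhood of $\Sigma_0$. Let $\chi:\mathbb R^n\to[0,1]$ be smooth, equal to $1$ near $\Sigma_0$, and compactly supported in that neighbourhood. Put
$$G(x)=\Big(\chi(x)\operatorname{pr}_{\xi_{p(x)}}(x-p(x)),\ \ \chi(x)\|x-p(x)\|^2+1-\chi(x)\Big).$$
The map $G$ is smooth, is constant outside a compact set, and vanishes exactly on $\Sigma_0$. On $\Sigma_0$ we have $G'(x)h=(\operatorname{pr}_{\xi_x}h,0)$.

The second derivatives of $G$ are bounded. So, for large $\lambda$,
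$$\phi(x)=\|G(x)\|+\lambda\|x\|^2=\max_{\|u\|\leqslant1}\big(\langle u,G(x)\rangle+\lambda\|x\|^2\big)$$
is a maximum of convex functions. It is smooth off $\Sigma_0$, and on $\Sigma_0$ its jump is $2\|\operatorname{pr}_{\xi_x}h\|$. Thus $V=\xi$.

Finally, any bundle over a closed manifold $\Sigma_0$ is isomorphic to a smooth subbundle of some $\Sigma_0\times\mathbb R^q$. Embedding $\Sigma_0$ in $\mathbb R^{n'}\times\{0\}\subset\mathbb R^{n'+q}$ makes it a subbundle of the normal bundle. ∎

For the rest of the paper, $M=\{0\}$, $e\in\operatorname{int}D$, and $F=\phi e$ for a real convex function $\phi$. The maps $F$ and $\phi$ have the same spaces $V(x)$ and the same kink numbers. Theorem 3.2(a) applies with $D_0=\mathbb R_+e$. Hence the following statements concern all continuous selections, and they also hold for $\partial_wF$.

**COROLLARY 4.1.** *For each $d\geqslant1$ there are an integer $n$ and a convex function $\phi$ on $\mathbb R^n$ with the following properties. For every $m\geqslant2$, $\partial_{FE}F$ has a continuous selection near each point. It has one on $\mathbb R^n$ if and only if $m\geqslant d+2$. For $d=1$ one can take $n=3$.*

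PROOF: Apply Theorem 4.2 to the tautological line bundle $\xi$ over $\mathbb{RP}^d$. This bundle lies in the trivial bundle of rank $d+1$. An embedding in the trivial bundle of rank $k$ gives an odd continuous map $S^d\to\mathbb R^k\setminus\{0\}$, so $k\geqslant d+1$ by the Borsuk–Ulam theorem. Thus $r=1$ and $\mu(\xi)=d+1$, and Theorem 4.1 applies.

For $d=1$, use the circle $(\cos\theta,\sin\theta,0)$ in $\mathbb R^3$, with the Möbius bundle spanned by $\cos(\theta/2)(\cos\theta,\sin\theta,0)+\sin(\theta/2)(0,0,1)$. ∎

The obstruction also occurs for a standard function of semidefinite programming.

**COROLLARY 4.2.** *Let $X$ be the space of real symmetric $3\times3$ matrices, let $\Omega=X\setminus\mathbb RI$, and let $F(A)=\lambda_{\max}(A)e$. Then $\partial_{FE}F$ has a continuous selection near every point of $\Omega$ if and only if $m\geqslant3$. It has one on $\Omega$ if and only if $m\geqslant5$.*

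PROOF: The directional derivative of $\lambda_{\max}$ at $A$ in the direction $H$ is the largest eigenvalue of the compression of $H$ to the top eigenspace of $A$. So the jump vanishes exactly when this compression is scalar. It follows that
$$\Sigma=\{aI-buu^{\top}:a\in\mathbb R,\ b>0,\ \|u\|=1\},\qquad V(A)=\{H:Hu=0,\ \operatorname{tr}H=0\}.$$
Thus Assumption (A) holds with $r=2$. It remains to show that $\mu(V)=4$.

The traceless matrices form a five-dimensional space containing every $V(A)$. All elements of $V(A)$ are singular. Therefore the quotient by the line through $\operatorname{diag}(1,1,-2)$ is injective on each $V(A)$, and $\mu(V)\leqslant4$.

Now restrict $V$ to $\{-uu^{\top}:\|u\|=1\}\cong\mathbb{RP}^2$. The complement $V^\perp$ is the sum of the trivial bundle spanned by $I$ and $uu^{\top}$ and the tangent bundle $\{uv^{\top}+vu^{\top}:v\perp u\}$. If $V\oplus\eta$ is trivial, the Whitney product formula [11, §4] gives
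$$w(\eta)=w(V^\perp)=w(T\mathbb{RP}^2)=1+\alpha+\alpha^2,$$
where $\alpha$ generates $H^1(\mathbb{RP}^2;\mathbb Z_2)$. Since $\alpha^2\ne0$, the rank of $\eta$ is at least $2$. Hence $\mu(V)\geqslant4$. ∎

Without Assumption (A), the dimensions of the spaces $V(x)$ do not even decide the local problem.

**THEOREM 4.3.** *For every $n$ there is a convex function $\phi$ on $\mathbb R^n$, differentiable off a countable set, such that $\dim V(x)\leqslant1$ everywhere and $\kappa(\phi,\Omega)=n$ for every nonempty open $\Omega$. Thus $\partial_{FE}F$ has a continuous selection on $\mathbb R^n$ if $m>n$, and has none on any nonempty open set if $m\leqslant n$.*

PROOF: Choose distinct points $p_1,p_2,\dots$ and coordinate vectors $u_1,u_2,\dots$ such that, for each coordinate vector $u$, the set $\{p_q:u_q=u\}$ is dense. The function
$$\phi_q(x)=\big(\langle u_q,x-p_q\rangle^2+\|x-p_q\|^4\big)^{1/2}$$
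is convex, being the Euclidean norm of a pair of nonnegative convex functions. It is smooth off $p_q$, and its jump at $p_q$ is $2|\langle u_q,h\rangle|$.

Choose $a_q>0$ so that $a_q\phi_q$ has supremum and Lipschitz constant at most $2^{-q}$ on $q\mathbb B$, and put $\phi=\sum_qa_q\phi_q$. Directional derivatives can be summed term by term. Hence $V(p_q)=\mathbb Ru_q$, and $V(x)=\{0\}$ at all other points.

Let $W$ satisfy (2.6) on $\Omega$. On the nonempty open set where $W$ has maximal rank, the orthogonal projection onto $\ker W(x)$ is continuous. It annihilates each coordinate vector on a dense subset, so it is zero. Thus $W$ has at least $n$ rows. The last assertion follows from Theorem 3.2(a). ∎

## REFERENCES

[1] A. Cellina, 'Approximation of set valued functions and fixed point theorems', *Ann. Mat. Pura Appl. (4)* **82** (1969), 17–24.

[2] G.Y. Chen and J. Jahn, 'Optimality conditions for set-valued optimization problems', *Math. Methods Oper. Res.* **48** (1998), 187–200.

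[3] Y.H. Cheng and W.T. Fu, 'Strong efficiency in a locally convex space', *Math. Methods Oper. Res.* **50** (1999), 373–384.

[4] M. El Maghri and M. Laghdir, 'Pareto subdifferential calculus for convex vector mappings and applications to vector optimization', *SIAM J. Optim.* **19** (2009), 1970–1994.

[5] C. Fefferman and J. Kollár, 'Continuous linear combinations of polynomials', arXiv:1103.0964.

[6] E. Hernández and L. Rodríguez-Marín, 'Weak and strong subgradients of set-valued maps', *J. Optim. Theory Appl.* **149** (2011), 352–365.

[7] T. Kato, *Perturbation theory for linear operators* (Springer-Verlag, Berlin, 1966).

[8] C. Lemaréchal, F. Oustry and C. Sagastizábal, 'The $\mathcal U$-Lagrangian of a convex function', *Trans. Amer. Math. Soc.* **352** (2000), 711–729.

[9] T. Li and Y. Xu, 'The strictly efficient subgradient of set-valued optimisation', *Bull. Austral. Math. Soc.* **75** (2007), 361–371.

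[10] D.T. Luc, N.X. Tan and P.N. Tinh, 'Convex vector functions and their subdifferential', *Acta Math. Vietnam.* **23** (1998), 107–127.

[11] J.W. Milnor and J.D. Stasheff, *Characteristic classes* (Princeton University Press, Princeton, 1974).

[12] R.R. Phelps, *Convex functions, monotone operators and differentiability*, 2nd edition, Lecture Notes in Mathematics **1364** (Springer-Verlag, Berlin, 1993).

[13] D. Repovš and P.V. Semenov, 'Hereditary invertible linear surjections and splitting problems for selections', arXiv:0803.4254.

[14] A. Taa, 'Subdifferentials of multifunctions and Lagrange multipliers for multiobjective optimization', *J. Math. Anal. Appl.* **283** (2003), 398–415.

[15] J. Zowe, 'Subdifferentiability of convex functions with values in an ordered vector space', *Math. Scand.* **34** (1974), 69–83.
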